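# Principal Structure and Hitchcock-type Independent Flows: A Greedy Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of S. Iwata on the principal structure for Hitchcock-type independent flows. The theorem describes the principal semilattice as the union of the lattices of principal partitions, taken either over the minimal augmentations of the supply or over the minimal reductions of the demand. It is shown that both descriptions follow from one greedy construction, which is verified here from the definitions. No flow is constructed, and no intersection or separation theorem is used.

## 1. Introduction

The minimizers of a submodular function form a distributive lattice, and such a lattice splits the ground set into partially ordered blocks. This is the idea behind the *principal partition*, of which the Dulmage–Mendelsohn decomposition [1] is an early instance; see [7] for a survey. Fujishige [5] obtained a second decomposition, the *principal structure*, by minimizing over the sets that contain a prescribed element.

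The two decompositions were first related in special settings. Extending work of McCormick [10] on bipartite graphs, Murota [11] identified the principal structure of a layered mixed matrix with the common refinement of the canonical decompositions of the submatrices given by its row bases. Iwata and Murota [9] proved a corresponding result for independent matchings.

Iwata [8] then proved two general theorems. The first [8, Theorem 3.3] expresses the principal semilattice of any submodular system through its minimal nonnegative superbases. The second [8, Theorem 4.6] is the main result of that paper and contains the earlier results. It concerns a bipartite network with a polymatroid of supplies and a nonnegative supermodular system of demands, and says that minimal reductions of the demand yield the same semilattice as minimal augmentations of the supply. Its proof, the only one known to us, converts an augmentation into a reduction by decreasing a feasible flow. It therefore depends on the maximum-flow minimum-cut theorem for independent flows [4], or alternatively on the discrete separation theorem [3].

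The purpose of this paper is to show that the conversion is unnecessary. Given a member of the principal semilattice, we write down a suitable reduction directly, by running the greedy algorithm on the demand side with the non-neighbors of that member placed first. The greedy construction is due to Edmonds [2] and Shapley [13], and the theorems are Iwata's. What is offered here is the direct passage from the former to the latter.

Section 2 fixes the notation and verifies the greedy construction. Section 3 derives the first theorem, and Section 4 the main theorem, including its integral version.

## 2. Preliminaries on Submodular Systems

The notation follows [6, 8]. All ground sets are finite, and $z(X)=\sum_{e\in X}z(e)$.

### 2.1. Superbases and Duality

Let $\mathscr D\subseteq 2^E$ contain $\emptyset$ and $E$ and be closed under union and intersection. A function $f:\mathscr D\to\mathbb R$ with $f(\emptyset)=0$ defines a *submodular system* $(\mathscr D,f)$ if

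$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\in\mathscr D).$$

The opposite inequality defines a *supermodular system*. In either case the *dual* function

$$f^\sharp(U)=f(E)-f(E-U)$$

is defined on $\overline{\mathscr D}=\{E-X\mid X\in\mathscr D\}$. Duality interchanges the two kinds of system.

A *superbase* of a supermodular system $(\mathscr F,p)$ on $E$ is a vector $z\in\mathbb R^E$ with $z(Z)\ge p(Z)$ for all $Z\in\mathscr F$. The superbases of a submodular system are those of its dual. A *minimal nonnegative superbase* is one that is componentwise minimal among the nonnegative superbases.

### 2.2. Principal Partition and Principal Semilattice

For a superbase $x$ of a submodular system $(\mathscr D,f)$, the *principal partition* with respect to $x$ is the decomposition determined by the lattice

$$\mathscr D(x)=\{X\in\mathscr D\mid x(E-X)=f^\sharp(E-X)\}. \tag{1}$$

Let $D(f;X)$ be the smallest minimizer of $f$ among the members of $\mathscr D$ that contain $X$. The *principal semilattice* $\mathscr K(f)$ consists of the sets $X\in\mathscr D$ with $D(f;X)=X$. This equality holds exactly when $X$ is itself one of these minimizers, so

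$$\mathscr K(f)=\{X\in\mathscr D\mid f(X)\le f(Y)\text{ whenever }X\subseteq Y\in\mathscr D\}. \tag{2}$$

### 2.3. Greedy Superbases

The following lemma is classical. It is the greedy algorithm [2, 13] applied to the least nondecreasing majorant of $p$; see also [6, §§ 3.1–3.2] and [12, Chapter 44]. We prove it in full, since it is our only tool.

**Lemma 2.1.** *Let $(\mathscr F,p)$ be a supermodular system on $E$, and let $F\subseteq E$. There is a minimal nonnegative superbase $z$ such that*

$$z(F)=\max\{p(Z)\mid Z\in\mathscr F,\ Z\subseteq F\}.$$

*It can be chosen to be an extreme point of the set of minimal nonnegative superbases, and also integral if $p$ is integer-valued.*

**Proof.** List $E$ as $e_1,\dots,e_n$, beginning with the elements of $F$. For $0\le k\le n$, let $M_k$ maximize $p$ among the members of $\mathscr F$ contained in $E_k=\{e_1,\dots,e_k\}$. Put

$$z(e_k)=p(M_k)-p(M_{k-1})\ge0 .$$

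Then $z(E_k)=p(M_k)$, so $z(F)$ has the required value. If $p$ is integer-valued, $z$ is integral.

We show $p(Z)\le z(Z)$ for $Z\in\mathscr F$ by induction on $|Z|$, the case $Z=\emptyset$ being trivial. Let $e_k$ be the last element of $Z$, and put $M=M_{k-1}$. Since $Z\cap M\subseteq Z-\{e_k\}$ and $Z\cup M\subseteq E_k$,

$$p(Z)\le p(Z\cap M)+p(Z\cup M)-p(M)\le z(Z\cap M)+z(e_k)\le z(Z).$$

Finally, every nonnegative superbase $z'$ satisfies $z'(E_k)\ge z'(M_k)\ge p(M_k)=z(E_k)$ for all $k$. The case $k=n$ shows that $z$ is minimal. Since $z$ is the only vector that gives equality for every $k$, it is an extreme point. ∎

## 3. Principal Structure and Principal Partitions

After passing to complements, the first theorem can be read off from Lemma 2.1.

**Theorem 3.1** (Iwata [8, Theorem 3.3 and Corollary 3.4]). *Let $\widehat{\mathscr B}$ be the set of minimal nonnegative superbases of a submodular system $(\mathscr D,f)$. Then*

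$$\mathscr K(f)=\bigcup_{x\in\widehat{\mathscr B}}\mathscr D(x).$$

*The union may be restricted to the extreme points of $\widehat{\mathscr B}$, and to the integral extreme points if $f$ is integer-valued.*

**Proof.** Let $X\in\mathscr D$ and $U=E-X$. By (2), $X\in\mathscr K(f)$ iff $f^\sharp(V)\le f^\sharp(U)$ for all $V\in\overline{\mathscr D}$ with $V\subseteq U$. If this holds, Lemma 2.1 with $p=f^\sharp$ and $F=U$ gives $x\in\widehat{\mathscr B}$ of the stated kind with $x(U)=f^\sharp(U)$. Thus $X\in\mathscr D(x)$ by (1).

Conversely, if $x\in\widehat{\mathscr B}$ and $X\in\mathscr D(x)$, then $f^\sharp(V)\le x(V)\le x(U)=f^\sharp(U)$ for every such $V$. ∎

We record the translation into decompositions, although Section 4 does not use it. A partition into partially ordered blocks is the same thing as a preorder on $E$, and the coarsest common refinement corresponds to the intersection of preorders. In the principal partition for $x$, the element $i$ precedes $j$ if every member of $\mathscr D(x)$ containing $j$ contains $i$. In the *principal structure*, $i$ precedes $j$ if $i\in D(f;\{j\})$.

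**Corollary 3.2** ([8, Corollary 3.5]). *The principal structure is the coarsest common refinement of the principal partitions with respect to the vectors of $\widehat{\mathscr B}$. The extreme points of $\widehat{\mathscr B}$ suffice.*

**Proof.** By Theorem 3.1, it is enough to show that $D=D(f;\{j\})$ is the smallest member of $\mathscr K(f)$ containing $j$. It is a member by (2). If $j\in X\in\mathscr K(f)$, then $f(D\cap X)\le f(D)+f(X)-f(D\cup X)\le f(D)$, and hence $D\subseteq X$. ∎

## 4. Hitchcock-type Independent Flows

We now state the main theorem and prove it by applying Lemma 2.1 on the demand side.

### 4.1. Definitions

Let $G=(S,T;A)$ be a bipartite graph. The *supply* is a polymatroid on $S$, that is, a submodular system $(2^S,\rho)$ with $\rho$ nondecreasing. The *demand* is a supermodular system $(2^T,\sigma)$ with $\sigma\ge0$. The function $\sigma$ is also nondecreasing, because $\sigma(Y)\ge\sigma(Z)+\sigma(Y-Z)$ for $Z\subseteq Y$. A *Hitchcock-type independent flow* is a nonnegative function on $A$ that sends at most $\rho(X)$ out of each $X\subseteq S$ and at least $\sigma(Y)$ into each $Y\subseteq T$.

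Write $\Gamma_T(X)$ and $\Gamma_S(Y)$ for the sets of neighbors of $X\subseteq S$ and $Y\subseteq T$, and put

$$f(X)=\sigma^\sharp(\Gamma_T(X))-\rho^\sharp(X),\qquad g(Y)=\sigma(Y)-\rho(\Gamma_S(Y)). \tag{3}$$

Each neighbor map satisfies $\Gamma(X\cup X')=\Gamma(X)\cup\Gamma(X')$ and $\Gamma(X\cap X')\subseteq\Gamma(X)\cap\Gamma(X')$. Since $\sigma^\sharp$ and $\rho$ are nondecreasing and submodular, $(2^S,f)$ is a submodular system and $(2^T,g)$ is a supermodular system. Their sets of minimal nonnegative superbases are denoted by $\widehat{\mathscr B}$ and $\mathscr B'$, respectively.

Reducing the demand by a nonnegative vector $y\in\mathbb R^T$ means replacing $\sigma$ with

$$\sigma_{\langle y\rangle}(Y)=\max\{\sigma(Z)-y(Z)\mid Z\subseteq Y\}. \tag{4}$$

A *cover* is a pair $(U,W)$ with $U\subseteq S$ and $W\subseteq T$ such that every edge meets $U\cup W$. Its *rank* in the reduced network is $\rho(U)-\sigma_{\langle y\rangle}(T-W)$. The covers of minimum rank determine the principal partition of that network, and they induce on $S$ the family

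$$\mathscr L(y)=\{S-U\mid (U,W)\text{ is a cover of minimum rank for some }W\}.$$

### 4.2. Result

By [8, Lemmas 4.4 and 4.5], $\widehat{\mathscr B}$ and $\mathscr B'$ consist of the minimal augmentations of the supply and the minimal reductions of the demand after which a flow exists. This explains the meaning of the theorem, but plays no part in our proof.

**Theorem 4.1** (Iwata [8, Theorem 4.6]). *For a bipartite graph $G$ with a polymatroid rank function $\rho$ and a nonnegative supermodular rank function $\sigma$ as above,*

$$\mathscr K(f)=\bigcup_{x\in\widehat{\mathscr B}}\mathscr D(x)=\bigcup_{y\in\mathscr B'}\mathscr L(y).$$

*Both unions may be restricted to extreme points, and to integral extreme points if $\rho$ and $\sigma$ are integer-valued.*

The convention of [8] that $G$ has no isolated vertex is not needed.

### 4.3. Proof

The assertions about $\widehat{\mathscr B}$ are Theorem 3.1. To treat $\mathscr B'$, we first restate the definitions of $\mathscr K(f)$ and $\mathscr L(y)$ in terms of complements. For $U\subseteq S$, put

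$$I(U)=T-\Gamma_T(S-U),\qquad h(U)=\sigma(I(U))-\rho(U).$$

Thus $I(U)$ consists of the vertices of $T$ all of whose neighbors lie in $U$, and $h(U)$ is the excess of their demand over the supply of $U$. The map $I$ preserves inclusion, and

$$Z\subseteq I(U)\iff\Gamma_S(Z)\subseteq U\iff (U,T-Z)\text{ is a cover}. \tag{5}$$

Expanding the duals in (3) gives $f(S-U)=\sigma(T)-\rho(S)-h(U)$. Hence, by (2),

$$S-U\in\mathscr K(f)\iff h(V)\le h(U)\text{ for all }V\subseteq U. \tag{6}$$

Let $y\in\mathscr B'$. From $y(Z)\ge g(Z)$ and the monotonicity of $\rho$ we get

$$\sigma(Z)-y(Z)\le\rho(U)\qquad(U\subseteq S,\ Z\subseteq I(U)). \tag{7}$$

By (4) and (5), the least rank of a cover with first component $U$ is

$$\rho(U)-\max\{\sigma(Z)-y(Z)\mid Z\subseteq I(U)\}.$$

This is nonnegative by (7), and it vanishes for $U=\emptyset$ (take $Z=\emptyset$). The minimum rank is therefore zero, and

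$$S-U\in\mathscr L(y)\iff \rho(U)\le\sigma(Z)-y(Z)\text{ for some }Z\subseteq I(U). \tag{8}$$

Each of the two inclusions is now a single chain of inequalities.

**Lemma 4.2.** *If $y\in\mathscr B'$ and $S-U\in\mathscr L(y)$, then $S-U\in\mathscr K(f)$.*

**Proof.** Take $Z$ as in (8), and let $V\subseteq U$. Applying (7) to $V$ and $Z\cap I(V)$, and using $y\ge0$, gives $\rho(V)\ge\sigma(Z\cap I(V))-y(Z)$. Subtract this from the inequality in (8). Since $\sigma$ is supermodular and nondecreasing,

$$\begin{aligned}
\rho(U)-\rho(V)&\le\sigma(Z)-\sigma(Z\cap I(V))\\
&\le\sigma(Z\cup I(V))-\sigma(I(V))\le\sigma(I(U))-\sigma(I(V)).
\end{aligned}$$

Thus $h(V)\le h(U)$, as (6) requires. ∎

**Lemma 4.3.** *If $S-U\in\mathscr K(f)$, then $S-U\in\mathscr L(y)$ for some extreme point $y$ of $\mathscr B'$, which is integral if $\rho$ and $\sigma$ are integer-valued.*

**Proof.** Lemma 2.1 with $p=g$ and $F=I(U)$ gives a vector $y$ of the stated kind and a set $Y\subseteq I(U)$ with $y(I(U))=g(Y)$. Put $V=\Gamma_S(Y)$. Then $V\subseteq U$ and $Y\subseteq I(V)$ by (5). The monotonicity of $\sigma$ and (6) give

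$$y(I(U))=\sigma(Y)-\rho(V)\le h(V)\le h(U)=\sigma(I(U))-\rho(U).$$

Hence the condition in (8) holds with $Z=I(U)$. ∎

This completes the proof of Theorem 4.1.

### 4.4. Discussion

The main saving is in Lemma 4.3. In [8], the same inclusion is reached in four steps. The first theorem supplies an augmentation $x$, and the independent-flow theorem supplies a feasible flow in the augmented network. That flow is decreased to define $y$. Further calculations then show that $y$ is minimal and that $\mathscr D(x)\subseteq\mathscr L(y)$. Here $y$ is given by the formula in Lemma 2.1, and neither $x$ nor a flow occurs. The intermediate statement [8, Lemma 4.10], that a single $y$ serves the whole lattice $\mathscr D(x)$, is more than the theorem asks for. We neither use nor reprove it.

For the opposite inclusion, [8, Lemma 4.7, Corollary 4.8 and Lemma 4.9] establish an inequality in two sets and two vectors, dualize it, and compare two closure functions. Lemma 4.2 retains only one use of the supermodularity of $\sigma$. It corresponds to the case of Iwata's inequality in which the sets are nested and one vector is zero.

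In the matroidal case, the integral vectors of $\mathscr B'$ are the characteristic vectors of the cobases of a matroid on $T$ [8, § 4.4], and the theorem of [9] is a statement about the bases of that matroid. Our choice of $y$ then amounts to the familiar step of extending a maximal independent subset of $I(U)$ to a base.

## 5. Conclusion

Both of Iwata's descriptions of the principal semilattice have been obtained from one construction. For $X\in\mathscr K(f)$, a suitable augmentation of the supply is the greedy vector of Lemma 2.1 for $f^\sharp$ with $S-X$ listed first. A suitable reduction of the demand is the greedy vector for $g$ with $T-\Gamma_T(X)$ listed first. Flow theory enters only in interpreting these vectors.
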